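\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\core}{\operatorname{core}}
\newcommand{\K}{\mathcal{K}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{Packing Programs with Shortlists:\\ $1-1/e$ in One Random Pass, and More with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $n$ columns of a packing linear program with $m$ constraints arrive in random order. An algorithm must decide at once whether to put each column on a shortlist, and at the end it outputs a fractional solution supported on the shortlist. It knows $n$ and an upper bound $k$ on the $\ell_1$-norm of feasible solutions. We assume neither large capacities nor sparse columns.

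We give a polynomial time algorithm with expected competitive ratio $1-1/e-\eps$ and a shortlist of size $O_\eps(k\log 2m\log 2k)$. It forgets every column that it rejects, so it is also a one-pass streaming algorithm. For streaming this ratio is optimal: reaching $1-1/e+\eps$, even just to estimate the optimal value, takes $\Omega_\eps(n)$ bits when $k=O_\eps(1)$ and $m=O_\eps(\log n)$.

Shortlists are strictly stronger than streaming for this problem. An algorithm that remembers rejected columns achieves $0.648$ with a shortlist of the same order of size, while no shortlist of size $o(n)$ beats $2/3$. Finally, the streaming algorithm extends to the multilinear relaxation of any normalized monotone submodular objective under arbitrary packing constraints, with ratio $(1-1/e)^2-\eps$.
\end{abstract}

\section{Introduction}

A secretary problem asks for irrevocable choices among items that are presented in random order. With one choice the optimal competitive ratio is $1/e$ \cite{dynkin}. With $k$ choices and additive values it tends to $1$ as $k$ grows \cite{kleinberg}. A standard generalization is the online packing linear program, in which each item consumes some amount of each of $m$ resources. Here a ratio of $1-\eps$ is possible when every capacity is $\Omega(\eps^{-2}\log m)$ times the largest demand, and this assumption is necessary \cite{awy,krtv}. When a single item can fill a resource, even the selection of disjoint weighted intervals admits no constant ratio \cite{imwang}.

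Agrawal, Shadravan and Stein \cite{ass} proposed a relaxation in which the algorithm commits online only to a \emph{shortlist}, and chooses its solution from the shortlist at the end. For a monotone submodular objective and a cardinality constraint $k$, they obtained $1-1/e-\eps-O(1/k)$ with $O_\eps(k)$ shortlisted items. Their algorithm also works in a random order stream with a buffer of that size. They pointed out that the two models differ. A streaming algorithm may change its mind about a stored item, while a shortlist algorithm may remember an item that it rejected.

\paragraph{Our model: packing programs with shortlists.}
For a large cardinality constraint, it is now known that $1-1/e-o(1)$ needs no shortlist \cite{abdi}. This directs attention to constraints under which immediate decisions are costly. We ask two questions. Can a small shortlist replace the large-capacity assumption for every packing program? And do shortlists and streaming buffers have the same power?

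We show that a nearly linear shortlist retains a $1-1/e-\eps$ fraction of the value of every packing linear program. The constant $1-1/e$ is the exact threshold for streaming, although the objective is linear and the offline problem is solvable in polynomial time. The threshold for shortlists is strictly larger.

\subsection{Problem Definition}

There is a fixed, unknown set $U$ of $n$ items. Item $i$ has a column $a_i\in[0,1]^m$, and the feasible region is
\[
P=\Big\{x\in[0,1]^U:\ \sum_i a_{ri}x_i\le1\ \text{ for } r=1,\dots,m\Big\}.
\]
The objective $F$ is of one of two kinds.
\begin{itemize}
\item \emph{Linear:} $F(x)=\sum_i w_ix_i$, where $w_i\ge0$ is revealed together with $a_i$.
\item \emph{Submodular:} $F$ is the multilinear extension of a monotone submodular function $f$ with $f(\emptyset)=0$. That is, $F(x)$ is the expected value of $f$ on a set containing each $i$ independently with probability $x_i$. A value oracle evaluates $f$ on sets of items that the algorithm holds.
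\end{itemize}
Let $\OPT=\max_{x\in P}F(x)$, which is at least the value of the best integral solution. We assume $\OPT>0$. The algorithm knows $n$, $m$ and a number $k$ with $\|x\|_1\le k$ for all $x\in P$. We may assume $1\le k\le n$.

Scaling rows and columns puts any packing linear program with positive capacities and nonzero columns in this form. If its variables have no explicit upper bounds, every column can be scaled to have largest entry $1$, and then $k=m$ is valid.

The items arrive in uniformly random order. A \emph{shortlist algorithm} decides irrevocably, at each arrival, whether to add the item to a set $A$ of size at most $\eta$. It outputs some $x\in P$ supported on $A$. A \emph{streaming algorithm} reads the items once and computes some $x\in P$ from its final memory state. In both cases the competitive ratio is the worst-case value of $\Ex[F(x)]/\OPT$. Running times count real arithmetic and oracle calls at unit cost.

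\subsection{Our Results}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there is a polynomial time shortlist algorithm with
\[
\eta=O(\eps^{-6}\,k\log 2m\,\log 2k)
\]
whose competitive ratio is at least $1-1/e-\eps$ for linear objectives and at least $(1-1/e)^2-\eps$ for submodular objectives. It retains no rejected item, and runs as a one-pass streaming algorithm with a buffer of $\eta$ items.
\end{theorem}

The next theorem shows that the linear guarantee is optimal for streaming. It places no restriction on computation or on how the memory is encoded.

\begin{theorem}\label{thm:stream}
Fix $\eps>0$. Consider linear instances with unit values, $k=O_\eps(1)$ and $m=O_\eps(\log n)$. Every one-pass random order streaming algorithm with ratio at least $1-1/e+\eps$ on these instances uses $\Omega_\eps(n)$ bits. The same holds for an algorithm that only outputs, with probability at least $2/3$, a number between $(1-1/e+\eps)\OPT$ and $\OPT$.
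\end{theorem}

On such instances Theorem~\ref{thm:main} stores only $O_\eps(\log\log n)$ columns. Remembering rejected columns breaks the barrier, even though those columns can never be used in the solution.

\begin{theorem}\label{thm:memory}
For linear objectives there is a polynomial time shortlist algorithm, which remembers all past arrivals, with competitive ratio at least $0.648$ and $\eta=O(k\log 2m\log 2k)$.
\end{theorem}

\begin{theorem}\label{thm:short}
Fix $\eps>0$. Even with unlimited memory and computation, a shortlist algorithm with ratio at least $2/3+\eps$ needs $\eta=\Omega_\eps(n)$. This holds on linear instances with unit values, $k=O_\eps(1)$ and $m=O_\eps(\log n)$.
\end{theorem}

Our solutions are fractional, but they can be rounded offline after the last arrival, for example by contention resolution \cite{cvz}. The ratio is then multiplied by the offline rounding factor. For a linear objective and an integral polytope nothing is lost. Thus weighted interval scheduling on $m$ known time slots has an integral $0.648$-competitive shortlist algorithm.

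We do not determine the optimal shortlist ratio within $[0.648,2/3]$, and we do not claim that $(1-1/e)^2$ is optimal.

\begin{table}[h]
\centering
\begin{tabular}{|l c c|}
\hline
Model & Ratio achieved & Impossible with size $o(n)$\\
\hline
One random pass & $1-1/e-\eps$ & $1-1/e+\eps$\\
Shortlist, unlimited memory & $0.648$ & $2/3+\eps$\\
\hline
\end{tabular}
\caption{Our results for general packing linear programs ($1-1/e\approx0.632$).}
\end{table}

\subsection{Comparison to related work}

Without a shortlist, the guarantees for packing constraints with small capacities deteriorate as columns become denser, for both linear \cite{krtv} and submodular \cite{kt} objectives. In streams, packing programs can be solved almost exactly with many passes \cite{bks}. We know of no earlier constant ratio for general packing programs with a small shortlist or in one random pass.

More is known for structured constraints. Liu, Rubinstein, Vondr\'ak and Zhao \cite{lrvz} reduced the buffer of \cite{ass} to $O(k/\eps)$. They also proved that $1-1/e$ is optimal for streaming submodular maximization under a cardinality constraint. For that constraint their ratio is better than our general submodular bound. Their hardness comes from the objective, whereas ours comes from an explicit constraint matrix. Matroids and $p$-systems are treated in \cite{shadravan,bfls,aggarwal}, with integral solutions and ratios of order $1/p$. Farhadi, Hajiaghayi and Mahdavi \cite{fhm} recently obtained $1-\eps$ for weighted matching in one random pass. Theorem~\ref{thm:stream} shows that this cannot extend to all packing programs.

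Several of our ingredients are known. Keeping the items that violate a solution computed on a sample goes back to Clarkson \cite{clarkson}, and is used in random order streams in \cite{bernstein,bfls}. Several filters are accumulated in \cite{fhm,aggarwal}, and Aggarwal's analysis also tracks the first time an item passes a filter. Comparing an execution with one in which an item is absent appears in \cite{ass,abdi}. Exponential prices are standard \cite{pst}, and our submodular potential is a truncation of the non-oblivious potential of \cite{fw,zhang}. The information estimate in Section~\ref{sec:streamlb} is the usual one for the Index problem. The new parts are the $1-1/e$ analysis for arbitrary packing constraints, the replay argument of Section~\ref{sec:memory}, and the hard distributions of Section~\ref{sec:hard}.

\subsection{Organization}

Section~\ref{sec:alg} presents the algorithm and bounds its shortlist and buffer. Section~\ref{sec:ratio} completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:memory} proves Theorem~\ref{thm:memory}, and Section~\ref{sec:hard} proves Theorems~\ref{thm:stream} and~\ref{thm:short}. The appendix explains how to use a value oracle in the submodular case.

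\section{Algorithm description}\label{sec:alg}

Fix $\eps\le1/10$ such that $J=1/\eps$ is an integer. We prove the ratios with an error of $O(\eps)$, and rescale $\eps$ at the end. The algorithm tries several values of a \emph{scale} $Z>0$. A scale is \emph{valid} if $2\OPT\le Z\le4\OPT$. Put
\[
\beta=\frac{\ln(m+1)}{\eps},\qquad
\gamma=\frac1{\lceil 2\beta/\eps\rceil},\qquad
\theta=\frac{\eps Z}{k},\qquad
\lambda=\ln\frac1\eps,\qquad
T=\Big\lceil\frac{2(\lambda+1)k}{\gamma\eps}\Big\rceil .
\]

\paragraph{Prices and scores.}
For $x\in[0,1]^U$ let $\ell_r(x)=\sum_i a_{ri}x_i$ and $L(x)=\max\{1,\max_r\ell_r(x)\}$. The rescaled vector $\hat x=x/L(x)$ lies in $P$. Define the convex penalty
\[
H(x)=\frac Z\beta\ln\Big(1+\sum_r e^{\beta(\ell_r(x)-1)}\Big).
\]
The \emph{price} of item $i$ is
\[
p_i(x)=\partial_iH(x)=\sum_r y_r(x)a_{ri},
\qquad\text{where}\quad
y_r(x)=\frac{Ze^{\beta(\ell_r(x)-1)}}{1+\sum_{r'}e^{\beta(\ell_{r'}(x)-1)}} .
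\]
For a linear objective put $G=F$ and $\alpha=1$. For a submodular objective put
\[
G(x)=\int_\eps^1 e^{z-1}F(zx)\,\frac{dz}{z},\qquad \alpha=1-1/e .
\]
The \emph{score} of $i$ is $g_i(x)=\partial_iG(x)$, which is just $w_i$ in the linear case. Until the appendix we assume that $F$ and the scores are computed exactly. At the vector $x$, item $i$ is
\[
\text{\emph{underpriced} if } g_i>(1+\eps)p_i+\theta,
\qquad
\text{\emph{overpriced} if } g_i<(1-\eps)p_i-\theta .
\]
These tests involve only $i$ and the support of $x$.

\paragraph{Algorithm 1 (the pricer).}
The pricer holds a set $S$ and a vector $x$ supported on $S$. Initially $S=\emptyset$ and $x=0$. To \emph{insert} an item, add it to $S$ and then perform the following \emph{steps} for as long as one applies, breaking ties by insertion order.
\begin{enumerate}
\item If $i\in S$ is underpriced and $x_i<1$, increase $x_i$ by $\gamma$.
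\item If $i\in S$ is overpriced and $x_i>0$, decrease $x_i$ by $\gamma$.
\end{enumerate}
A pricer that has made $T$ steps in total is switched off. It makes no more steps, and no item counts as underpriced at its last vector. We will see that this never happens at a valid scale. Note that inserting an underpriced item always causes a step.

\paragraph{Arrival times.}
Let $U'\subseteq U$ be a set of items that arrive in random order. Draw $|U'|$ independent uniform points of $[0,1]$, sort them, and assign them to the arrivals in turn. The items of $U'$ then have independent uniform arrival times. \emph{Window} $j$ is the interval $((j-1)\eps,j\eps]$, for $j=1,\dots,J$.

\paragraph{Algorithm 2 (one run at scale $Z$ on $U'$).}
\begin{enumerate}
\item Start a pricer. In each window $j$ choose an independent uniform time $t_j$.
\item At time $t_j$, save a copy $x^j$ of the pricer's vector.
\item Accept an item arriving in window $j$ if it is underpriced at the current vector \emph{or at any of $x^1,\dots,x^{j-1}$}. An accepted item is shortlisted and inserted into the pricer.
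\item Let $x^{J+1}$ be the final vector. Return the candidates $\hat x^1,\dots,\hat x^{J+1}$.
\end{enumerate}
Old price vectors stay in force. Hence an item that is underpriced at a saved vector will be accepted in every later window, however the prices move.

\paragraph{The complete algorithm.}
Observe the first $\mathrm{Bin}(n,\eps)$ items without accepting any. Each item belongs to this sample independently with probability $\eps$. Let $v$ be the largest value of a single sampled item, with $v=0$ for an empty sample. Let $U'$ consist of the remaining items. On $U'$ do the following in parallel.
\begin{itemize}
\item If $v>0$, run Algorithm 2 at each scale $Z=2^lv$ with $1\le l\le\lceil\log_2(2k/\eps)\rceil$.
\item Shortlist the set $Y$ of items whose individual value exceeds $v$. If $Y$ is nonempty at the end, let $v'$ be the largest individual value in $Y$. Insert all of $Y$ into a new pricer at each scale $2^lv'$, for the same range of $l$, and take each resulting $\hat x$ as a candidate.
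\end{itemize}
Output the best candidate, or $0$ if there is none.

\begin{prop}\label{prop:size}
At any scale, Algorithm 2 accepts at most $(J+1)T$ items in expectation.
\end{prop}
\begin{proof}
Let $N(t)$ count the items that arrive after time $t$ and are underpriced at the vector held at time $t$. Fix an item $i$ and all randomness except its arrival time. Let $I_i$ be the set of times at which $i$ is underpriced in the run from which $i$ is deleted. The two runs agree until $i$ arrives. So $i$ is underpriced on arrival with probability $|I_i|$, and it contributes at most $|I_i|$ to $\int_0^1N(t)\,dt$. At most $T$ items are underpriced on arrival, since each causes a step. Therefore $\Ex\int_0^1N(t)\,dt\le T$.

The vector $x^j$ is first used in window $j+1$, so the function $N$ on window $j$ is independent of $t_j$. It follows that $\sum_j\Ex N(t_j)=J\,\Ex\int_0^1N(t)\,dt\le JT$. Every accepted item is underpriced on arrival or is counted by some $N(t_j)$.
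\end{proof}

If we list the items by decreasing value, all of $Y$ precedes the first sampled item. Hence $\Ex|Y|\le1/\eps$, and the expected shortlist size is at most
\[
\bar\eta=(J+1)T\lceil\log_2(2k/\eps)\rceil+1/\eps .
\]
We abort and output $0$ if the size is about to exceed $\bar\eta/\eps$. By Markov's inequality this costs at most $\eps\OPT$ in expectation, so we analyze the algorithm without the abort. Since $T=O(\eps^{-3}\lambda k\log2m)$, the size bound of Theorem~\ref{thm:main} follows.

\paragraph{Streaming.}
Every vector above is supported on shortlisted items, and the pricers' coordinates are multiples of $\gamma$. A run uses the arrival times only to locate the window ends and the times $t_j$ in the stream. These $2J$ positions can be drawn in advance from a multinomial distribution. Thus the algorithm needs only its shortlist, $O(J)$ sparse vectors per scale, and $O(J)$ further numbers per scale.

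\section{Bounding the competitive ratio (Proof of Theorem~\ref{thm:main})}\label{sec:ratio}

\paragraph{Proof overview.}
Consider a linear objective with $\OPT=1$, and let $W$ be the algorithm's expected value. Lemma~\ref{lem:cert} shows that, at all times, a share of about $1-W$ of the optimal solution is underpriced and missing from the shortlist. Let $q(t)$ be the share that has been underpriced at some saved vector by time $t$. A share of at least $Q(t)=\int_0^tq$ arrived after that happened and was accepted, so it is not missing. Hence $q(t)\ge 1-W+Q(t)$, which gives $Q(1)\ge(e-1)(1-W)$. The accepted part of the optimum is feasible, so $W\ge Q(1)$. Together these give $W\ge1-1/e$.

\subsection{Preliminaries}

We use the standard facts that $F$ is monotone and is concave along nonnegative directions \cite{ccpv}. In particular $F(x)\le L(x)F(\hat x)$.

Fix an optimal solution $x^*$, and let $x^*|_R$ be its restriction to $R\subseteq U$. The function $R\mapsto F(x^*|_R)$ is monotone and submodular. Let $c_i\ge0$ be its marginal values along a fixed ordering of $U$, and write $c(R)=\sum_{i\in R}c_i$. Then
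\begin{equation}\label{eq:shares}
c(U)=\OPT,\qquad F(x^*|_R)\ge c(R)\quad\text{for all }R .
\end{equation}
Also, $c_i$ is at most $x_i^*$ times the individual value of $i$.

\begin{lemma}\label{lem:G}
The function $G$ is multilinear, $G(0)=0$, and for all $x,u\in[0,1]^U$,
\[
G(x)\le(\lambda+L(x))\OPT,\qquad g(x)\cdot(u-x)\ge(\alpha-\eps)F(u)-F(x).
\]
\end{lemma}
\begin{proof}
The linear case is immediate. In the submodular case, $G$ is multilinear because $F$ is. The first inequality follows by integrating $F(zx)\le(1+zL(x))\OPT$.

For the second, monotonicity and concavity give
\[
u\cdot\nabla F(zx)\ge F(u\vee zx)-F(zx)\ge F(u)-F(zx).
\]
Since $g(x)=\int_\eps^1e^{z-1}\nabla F(zx)\,dz$, we obtain
\[
g(x)\cdot u\ge(1-e^{\eps-1})F(u)-\int_\eps^1e^{z-1}F(zx)\,dz .
\]
Integration by parts gives $g(x)\cdot x\le F(x)-\int_\eps^1e^{z-1}F(zx)\,dz$. Subtract, and use $e^{\eps-1}\le1/e+\eps$.
\end{proof}

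The definition of $H$ gives
\begin{equation}\label{eq:H}
Z(L(x)-1)\le H(x)\le Z(L(x)-1)+\eps Z,\qquad \sum_ry_r(x)\le Z .
\end{equation}

\subsection{Some useful properties of the pricer}

In this subsection and the next, the scale is valid.

\begin{lemma}\label{lem:steps}
On any sequence of insertions, the pricer makes fewer than $T$ steps.
\end{lemma}
\begin{proof}
During a step all loads move in the same direction, each by at most $\gamma$. So each $y_r$, and hence each price, changes by a factor in $[e^{-\beta\gamma},e^{\beta\gamma}]\subseteq[1-\eps,1+\eps]$. The score of the moving coordinate is constant, by multilinearity. Thus every step increases $G-H$ by at least $\gamma\theta$.

Initially $G-H\ge-\eps Z$. By Lemma~\ref{lem:G} and \eqref{eq:H}, we always have
\[
G(x)-H(x)\le(\lambda+L(x))Z/2-Z(L(x)-1)\le(\lambda+1)Z/2 .
\]
The number of steps is therefore less than $(\lambda+1)Z/(\gamma\theta)\le T/2$.
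\end{proof}

\begin{lemma}\label{lem:cert}
Let $(S,x)$ be the state of the pricer between insertions. Suppose that no item of $R\setminus S$ is underpriced at $x$. Then
\[
F(\hat x)\ge\alpha\,c(R)-6\eps Z .
\]
\end{lemma}
\begin{proof}
Let $u=x^*|_R$ and $L=L(x)$, and evaluate $g$ and $p$ at $x$. If $u_i>x_i$, then $i\in R$ and $x_i<1$, so $i$ is not underpriced. If $u_i<x_i$, then $i\in S$ and $x_i>0$, so $i$ is not overpriced. Consequently
\[
(g-p)\cdot(u-x)\le\sum_i(\eps p_i+\theta)(u_i+x_i)\le2\eps Z(1+L).
\]
Here we used $p\cdot u\le Z$, $p\cdot x\le ZL$, $\|u\|_1\le k$ and $\|x\|_1\le kL$. By convexity of $H$ and \eqref{eq:H},
\[
p\cdot(u-x)\le H(u)-H(x)\le\eps Z-Z(L-1).
\]
Adding these inequalities and applying Lemma~\ref{lem:G} gives
\[
F(x)\ge(\alpha-\eps)F(u)-5\eps Z+(1-2\eps)Z(L-1).
\]
On the other hand, $F(x)\le LF(\hat x)\le F(\hat x)+(L-1)Z/2$. As $1-2\eps\ge1/2$, we get $F(\hat x)\ge(\alpha-\eps)F(u)-5\eps Z$. Finally $c(R)\le F(u)\le Z$ by \eqref{eq:shares}.
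\end{proof}

\subsection{Bounding the value of one run}

Fix $U'$ and write $\Gamma=c(U')$. For $i\in U'$, let $\omega_i$ be the window in which $i$ arrives. Let $\nu_i$ be the first $j\le J$ such that $i$ is underpriced at $x^j$ \emph{in the run from which $i$ is deleted}, with $\nu_i=\infty$ if there is none. The variable $\omega_i$ is uniform and independent of $\nu_i$. Define, for $0\le j\le J$,
\[
q_j=\sum_{i\in U'}c_i\Pr[\nu_i\le j],\qquad
Q_j=\sum_{i\in U'}c_i\Pr[\nu_i<\omega_i\le j]=\eps\sum_{l<j}q_l .
\]
Let $D_j$ be the set of items of $U'$ that are underpriced at $x^j$ and have not been accepted by time $t_j$. It includes both rejected items and future items.

\begin{lemma}\label{lem:delete}
Every item $i$ with $\nu_i<\omega_i$ is accepted. Moreover, $\Ex\,c(D_j)\le q_j-Q_{j-1}$ for $1\le j\le J$.
\end{lemma}
\begin{proof}
The runs with and without $i$ agree for as long as $i$ has not been accepted. If $\nu_i<\omega_i$, the vector $x^{\nu_i}$ is therefore the same in both runs, and it is in force when $i$ arrives. This proves the first claim.

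If $i\in D_j$, the two runs agree through time $t_j$, so $\nu_i\le j$. By the first claim, the event $\nu_i<\omega_i\le j-1$ is disjoint from the event $i\in D_j$. It also implies $\nu_i\le j$. Hence
\[
\Pr[i\in D_j]+\Pr[\nu_i<\omega_i\le j-1]\le\Pr[\nu_i\le j].
\]
Multiply by $c_i$ and sum over $i$.
\end{proof}

\begin{prop}\label{prop:run}
Let $\mathrm{val}$ be any random variable with $\mathrm{val}\ge\max_{j\le J+1}F(\hat x^j)$. Put
\[
W=\frac{\Ex[\mathrm{val}]+6\eps Z}{\alpha},\qquad \Delta=(1-\eps)\Gamma-W .
\]
Then $q_j\ge(1+\eps)^{j-1}\Delta$ for $1\le j\le J$, and $W\ge(1-1/e-2\eps)\Gamma$.
\end{prop}
\begin{proof}
Lemma~\ref{lem:cert} at time $t_j$, with $R=U'\setminus D_j$, gives $\Ex\,c(D_j)\ge\Gamma-W$. Since $Q_j-Q_{j-1}\le\eps\Gamma$, Lemma~\ref{lem:delete} yields
\[
q_j\ge Q_j+\Delta .
\]
Now $Q_1=0$ and $Q_{j+1}=Q_j+\eps q_j$. By induction $Q_j+\Delta\ge(1+\eps)^{j-1}\Delta$, which proves the first claim.

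Next apply Lemma~\ref{lem:cert} to the final state $(S,x^{J+1})$, with $R=S$. Together with Lemma~\ref{lem:delete}, it gives $W\ge\Ex\,c(S)\ge Q_J$. Therefore
\[
\Gamma\ge W+\Delta\ge(1+\eps)^{J-1}\Delta .
\]
Since $(1+\eps)^{J+1}\ge e$, we obtain $\Delta\le(1+\eps)^2\Gamma/e\le(1/e+\eps)\Gamma$. This is the second claim.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Condition on the sample. The items of $U'$ are still in uniformly random order. Single items are feasible, so $v\le\OPT$.

If $\OPT\le kv/\eps$, one of the scales $2^lv$ is valid. By Proposition~\ref{prop:run}, the conditional expected value of the output is at least
\begin{equation}\label{eq:final}
\alpha(1-1/e)\,c(U')-O(\eps)\OPT .
\end{equation}
Otherwise $c(U\setminus Y)\le kv<\eps\OPT$. Then $Y$ contains a most valuable item, so $v'\le\OPT\le kv'$ and one of the scales $2^lv'$ is valid. Lemma~\ref{lem:cert} with $R=Y$ gives a candidate of value at least $(\alpha-O(\eps))\OPT$, so \eqref{eq:final} holds again.

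Finally $\Ex\,c(U')=(1-\eps)\OPT$. The ratio is thus at least $\alpha(1-1/e)-O(\eps)$. The size and streaming claims were proved in Section~\ref{sec:alg}. \qed

\section{Beating $1-1/e$ with memory (Proof of Theorem~\ref{thm:memory})}\label{sec:memory}

The objective is now linear. The algorithm ends by solving the linear program on its shortlist $A$, and we call the resulting value $\LP(A)$.

Rejected items can be used to compute additional price vectors, which detect useful items sooner. The difficulty is that a solution built from rejected items is not available to the algorithm. We therefore rebuild an identically distributed solution from later arrivals.

\subsection{Probes and replays}

We extend each run of Algorithm 2, which we call the \emph{main run}. The main run itself is unchanged. For $1\le j\le J-2$, let $b_j=\min\{j,J-j-2\}$, and let $S_j$ be the set accepted by the main run in windows $1,\dots,j$. An item is \emph{$j$-marked} if it lies outside $S_j$ and is underpriced at one of $x^1,\dots,x^j$.

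\paragraph{Probe $j$.}
At the end of window $j$, start a new pricer. Insert $S_j$, and then the $j$-marked items that arrived in the first $b_j$ windows, each group in order of arrival. During window $j+1$, insert each arrival that is underpriced at this pricer's current vector. Save the vector $z^j$ held at an independent uniform time in that window. From window $j+2$ on, shortlist every arrival that is underpriced at $z^j$. This last rule inserts nothing into any pricer.

\paragraph{Replay $j$.}
Let $\psi$ be the map of $[0,1]$ that exchanges, by translation,
\begin{itemize}
\item windows $1,\dots,b_j$ with windows $j+2,\dots,j+1+b_j$, and
\item window $j+1$ with window $J$,
\end{itemize}
and fixes all other times. These windows are distinct by the choice of $b_j$.

For $i\notin S_j$, let $\Omega_i\subseteq[0,j\eps]$ be the set of times in the first $j$ windows at which the main run would have accepted $i$. If $i$ arrives at time $s$, its \emph{virtual time} is $\psi(s)$ when $\psi(s)\notin\Omega_i$, and is $s$ otherwise. Replay $j$ executes the pricer of probe $j$ with virtual times in place of the arrival times of items outside $S_j$. Call its saved vector $\tilde z^j$. We shortlist the items that it inserts during virtual window $j+1$.

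\begin{lemma}\label{lem:replay}
Replay $j$ can be executed online, and $\tilde z^j$ is supported on $A$. The vectors $z^j$ and $\tilde z^j$ have the same distribution. Consequently $\Ex F(\hat z^j)\le\Ex\,\LP(A)$.
\end{lemma}
\begin{proof}
An item outside $S_j$ with virtual time in the first $b_j$ windows really arrives in one of the windows $j+2,\dots,J-1$. If it is $j$-marked, the main run accepts it. Its virtual time can be computed from the remembered history. So the replay's initial items are known and shortlisted before window $J$ begins. The items of virtual window $j+1$ are exactly the real arrivals of window $J$, in the same order. They can be processed as they come.

For the distributional claim, condition on the times $t_1,\dots,t_J$, on $S_j$, and on the arrival times of the items in $S_j$. These data determine the main run through window $j$, the marked items, and all the sets $\Omega_i$. A rejected item does not change the main run. So the only condition imposed on the other items is that each $i$ arrives outside $\Omega_i$. Their times are thus independent, each uniform on $[0,1]\setminus\Omega_i$. The passage to virtual time is a measure-preserving involution of this set. Hence real and virtual times have the same joint distribution.
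\end{proof}

Each replay adds at most $T$ items to the shortlist. The proof of Proposition~\ref{prop:size}, applied to a probe during its one active window, shows that $z^j$ adds at most $JT$ items in expectation. We combine the scales and cap the size as in Section~\ref{sec:alg}. For constant $\eps$, the shortlist has size $O(k\log2m\log2k)$.

\subsection{Bounding the competitive ratio}

Fix $U'$ and a valid scale. Apply Proposition~\ref{prop:run} with $\mathrm{val}=\LP(A)$ and $\alpha=1$, and keep its notation. Let $\mu_i$ be the first $j$ such that $i$ is underpriced at $z^j$ in the execution without $i$, or $\infty$ if there is none. Put
\[
\bar q_j=\sum_{i\in U'}c_i\Pr[\min\{\nu_i,\mu_i\}\le j].
\]
Item $i$ is shortlisted whenever $\omega_i\ge\min\{\nu_i,\mu_i\}+2$, and $\omega_i$ is independent of this minimum. By \eqref{eq:shares},
\begin{equation}\label{eq:capture}
W\ge\Ex\,c(A)\ge\eps\sum_{j=1}^{J-2}\bar q_j .
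\end{equation}

\begin{lemma}\label{lem:probe}
For $1\le j\le J-2$,
\[
\bar q_j\ge\Delta+\eps b_jq_j+\eps\sum_{l=b_j}^{j-1}q_l .
\]
\end{lemma}
\begin{proof}
Let $D'_j$ consist of the items of $U'$ that are underpriced at $z^j$ and are outside the probe's set when $z^j$ is saved. Lemmas~\ref{lem:cert} and~\ref{lem:replay} give $\Ex\,c(D'_j)\ge\Gamma-W\ge\Delta$.

Suppose that $i\in D'_j$. Then $i\notin S_j$, and deleting $i$ changes neither the main run through window $j$ nor $z^j$. Hence $\mu_i\le j$. Moreover, neither of the following disjoint events occurs:
\[
\{\nu_i\le j\text{ and }\omega_i\le b_j\},\qquad
\{\nu_i<\omega_i\text{ and }b_j<\omega_i\le j\}.
\]
The first would make $i$ a marked item inserted into the probe, and the second would put $i$ in $S_j$. Both events imply $\nu_i\le j$. So they and the event $i\in D'_j$ are three disjoint parts of the event $\min\{\nu_i,\mu_i\}\le j$. Weighted by $c_i$ and summed over $i$, the two displayed events contribute $\eps b_jq_j$ and $\eps\sum_{l=b_j}^{j-1}q_l$.
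\end{proof}

If $\Delta\le0$, then $W\ge(1-\eps)\Gamma$. Otherwise substitute $q_l\ge(1+\eps)^{l-1}\Delta$, for $l\ge1$, into Lemma~\ref{lem:probe} and then into \eqref{eq:capture}. The resulting Riemann sum gives $W\ge(\rho-O(\eps))\Delta$, where
\[
\rho=\int_0^{1/2}(1+te^t)\,dt+\int_{1/2}^1\big(1+(2-t)e^t-e^{1-t}\big)\,dt=3+2e-4\sqrt e>1.8416 .
\]
In both cases $W\ge(\rho/(1+\rho)-O(\eps))\Gamma$, and $\rho/(1+\rho)>0.64808$. The argument at the end of Section~\ref{sec:ratio} turns this into a competitive ratio of $\rho/(1+\rho)-O(\eps)$. A sufficiently small constant $\eps$ proves Theorem~\ref{thm:memory}. \qed

\section{Impossibility Results (Proofs of Theorems~\ref{thm:stream} and~\ref{thm:short})}\label{sec:hard}

We hide a constant number $d$ of \emph{planted} columns among random \emph{decoys}. A planted column will look exactly like a decoy until enough planted columns of smaller index are known. Throughout, $\delta>0$ is a sufficiently small constant depending on the $\eps$ of the theorem, and $1/\delta$ is an integer.

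\subsection{A family of hard distributions}

Call a map $\kappa:2^{[d]}\to\{0,\dots,d\}$ a \emph{stopping rule} if it has two properties:
\begin{enumerate}
\item $\kappa(S)\le\kappa(S')$ whenever $S\subseteq S'$;
\item $\kappa(S')=\kappa(S)$ whenever $S'\cap[\kappa(S)]=S\cap[\kappa(S)]$.
\end{enumerate}
Informally, knowing the planted columns in $S$ reveals nothing about the other planted columns beyond index $\kappa(S)$. Put $\core(S)=S\cap[\kappa(S)]$, and call $C$ a \emph{core} if $\core(C)=C$. By the second property, $\kappa(\core(S))=\kappa(S)$, so $\core(S)$ is a core. We identify subsets of $[d]$ with their indicator vectors.

\begin{lemma}\label{lem:dist}
Fix a stopping rule. To each nonempty downward-closed family $\K\subseteq2^{[d]}$ one can assign a probability distribution $\pi_\K$ on sets $R\subseteq[d]$ with the following properties.
\begin{enumerate}
\item[(a)] $\pi_\K(R)>0$ if and only if $\core(R)\in\K$.
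\item[(b)] For every $S\subseteq[d]$, the coordinates beyond $\kappa(S)$ are independent Bernoulli$(1-\delta)$ variables, and they are jointly independent of the coordinates in $\core(S)$.
\item[(c)] The distribution of $R\cap S$ is the same for all families $\K$ that contain $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a core $C$, let $\sigma_C$ be the product of the following signed measures on $\{0,1\}$:
\[
\begin{array}{l|cc}
\text{coordinate}&\text{mass at }0&\text{mass at }1\\ \hline
i\in C&-1&1\\
i\in[\kappa(C)]\setminus C&1&0\\
i>\kappa(C)&\delta&1-\delta
\end{array}
\]
Set $\xi=(\delta/4)^d$ and
\[
\pi_\K=\sum_{\text{cores }C\in\K}\xi^{|C|}\sigma_C .
\]
The mass that $\sigma_C$ gives to $\{R:R\supseteq S\}$ is zero unless $S\cap[\kappa(C)]=C$, which is equivalent to $\core(S)=C$. In that case it is $(1-\delta)^{|S\setminus C|}$. Hence
\begin{equation}\label{eq:moments}
\pi_\K\{R\supseteq S\}=\mathbf 1[\core(S)\in\K]\;\xi^{|\core(S)|}(1-\delta)^{|S\setminus\core(S)|}.
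\end{equation}
Taking $S=\emptyset$ shows that the total mass is $1$.

Suppose that $\sigma_C(R)\ne0$. Then $R'=R\cap[\kappa(C)]$ is a subset of $C$, so $\kappa(R')\le\kappa(C)$. The sets $R$ and $R'$ therefore agree on $[\kappa(R')]$, and $\core(R)=\core(R')\subseteq C$. If $\core(R)\notin\K$, it follows that $\pi_\K(R)=0$. If $\core(R)\in\K$ has size $j$, the term $C=\core(R)$ contributes at least $\xi^j\delta^d$. The other terms have total absolute value at most $2^d\xi^{j+1}$, which is smaller. So $\pi_\K$ is a probability distribution and (a) holds.

A distribution on subsets is determined by its probabilities of containing given sets. Thus (c) follows from \eqref{eq:moments}, applied to the subsets of $S$.

For (b), take $S'\subseteq\core(S)$ and $E\subseteq[d]\setminus[\kappa(S)]$. Since $\kappa(S')\le\kappa(S)$, we have $\core(S'\cup E)=\core(S')$. By \eqref{eq:moments},
\[
\pi_\K\{R\supseteq S'\cup E\}=\pi_\K\{R\supseteq S'\}\,(1-\delta)^{|E|},
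\]
which is the required independence.
\end{proof}

\paragraph{The instance.}
Given $\pi=\pi_\K$ and a capacity $B\in[1,d]$, form an $m\times n$ zero--one matrix as follows. In each row independently, draw the \emph{pattern} of the $d$ planted entries from $\pi$. All entries of the $n-d$ decoys are independent Bernoulli$(1-\delta)$ variables. Every item has value $1$ and every row has capacity $B$. Dividing the entries by $B$ puts the instance in our standard form.

Call the matrix \emph{typical} if, for each $R$ with $\pi(R)>0$, at least $\pi(R)m/2$ rows have pattern $R$, and every decoy has a one in at least a $1-2\delta$ fraction of those rows. By Chernoff bounds and a union bound, some $m=O_{d,\delta}(\log n)$ makes the matrix typical with probability at least $1-\delta$.

\begin{lemma}\label{lem:value}
\begin{enumerate}
\item[(a)] If every set in the support of $\pi$ has size at most $B$, then $\OPT\ge d$.
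\item[(b)] If the matrix is typical and $\pi(R)>0$, then every feasible $x$ supported on $R$ and the decoys has $\|x\|_1\le B/(1-2\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take all planted columns. For (b), average the constraints of the rows with pattern $R$.
\end{proof}

By (b), the bound $k=3d$ is valid for every typical matrix, and we give this bound to the algorithm. On other matrices we stop the algorithm if it would exceed its memory or shortlist limit.

Divide the stream into $\lceil d^2/\delta\rceil$ consecutive \emph{blocks} whose lengths differ by at most one. Let $\Lambda=\Omega_{d,\delta}(n)$ be the smallest length. With probability at least $1-\delta$, the planted columns fall in distinct blocks. Conditional on any such assignment to blocks, their positions are independent and uniform within their blocks.

\subsection{Streaming algorithms}\label{sec:streamlb}

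Let $h$ be a large integer, $B=\lceil(e-1+\delta)h\rceil$, and $d=B+h$. Let $\kappa(S)$ be the $h$th smallest element of $[d]\setminus S$, or $d$ if there is no such element. This is a stopping rule, and every core $C$ has $\kappa(C)=\min\{d,h+|C|\}$. We compare two distributions of instances, with the same $m$.
\begin{itemize}
\item \textsc{Yes}: $\K=\{S:|S|\le B\}$. A set of size greater than $B$ is its own core, so it has probability zero. By Lemma~\ref{lem:value}(a), $\OPT\ge d$.
\item \textsc{No}: $\K=2^{[d]}$. The pattern $[d]$ has positive probability. By Lemma~\ref{lem:value}(b), typical matrices have $\OPT\le B/(1-2\delta)$.
\end{itemize}
For small $\delta$ and large $h$,
\begin{equation}\label{eq:gap}
B/(1-2\delta)\le(1-1/e+\eps/2)\,d .
\end{equation}

Go through the planted items in order of arrival, starting with $V=\emptyset$. Call $i$ \emph{visible} if $i\le\kappa(V)$, and in that case add it to $V$. Otherwise call it \emph{hidden}. Since $\kappa$ is monotone, $V$ is a core at all times.

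\begin{lemma}\label{lem:runs}
For large $h$, the final set $V$ has size at most $B$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Generate the order from independent uniform arrival times. Extend the process to all positive integers, with $i$ visible if $i\le h+|V|$ when it arrives. This does not change which members of $[d]$ are visible.

Items $1,\dots,h$ are eligible from time $0$. Each visible arrival, say at time $t$, makes one new item eligible. The arrival time of the new item has not been examined so far, so it is a fresh uniform variable. The new item is visible exactly when this time exceeds $t$.

The visible items thus form $h$ independent chains. The length of a chain is that of the initial increasing run in a sequence of independent uniform variables. It is at least $l$ with probability $1/l!$, so its mean is $e-1$. The law of large numbers completes the proof.
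\end{proof}

\begin{lemma}\label{lem:hybrid}
Consider a streaming algorithm with $s$ bits of memory, and either of the two distributions. Condition on an assignment of the planted items to distinct blocks. Replacing all hidden columns by fresh decoys changes the distribution of the output by at most $d\sqrt{s/\Lambda}$ in total variation.
\end{lemma}
\begin{proof}
Fix the algorithm's random bits. The block assignment determines which items are hidden. We replace them one at a time, in order of arrival.

Consider the replacement of $i$, when all earlier hidden items have already been replaced. Let $V$ be the visible set just before $i$. Write $X=(X_1,\dots,X_d)$ for the planted columns. Let $M$ and $M'$ be the memory states before and after the block of $i$. The state $M$ depends on $X$ only through the columns in $V$. Since $V$ is a core and $i>\kappa(V)$, Lemma~\ref{lem:dist}(b) shows that $X_i$ is distributed as a decoy and is independent of $M$.

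The pair $(M,X)$ has the same distribution with and without the replacement. So does the output, conditional on $(M,M',X)$. It therefore suffices to bound the expected distance between the two conditional distributions of $M'$ given $(M,X)$.

Let the block have length $b\ge\Lambda$. Let $M''$ be the state reached from $M$ on $b$ fresh decoys $Y_1,\dots,Y_b$. With the replacement, $M'$ is distributed as $M''$ given $M$. Without it, $M'$ is distributed as $M''$ given $M$ and $Y_u=X_i$, for a uniform position $u$. The pair $(M,X_i)$ is distributed as $(M,Y_u)$. By convexity of total variation and Pinsker's inequality, the expected distance is at most
\[
\frac1b\sum_{u=1}^b\sqrt{I(M'';Y_u\mid M)}
\le\sqrt{\frac{I(M'';Y_1,\dots,Y_b\mid M)}{b}}
\le\sqrt{\frac s\Lambda}.
\]
The first inequality uses the independence of the $Y_u$ given $M$. There are at most $d$ replacements.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:stream}.}
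After all replacements, the only planted columns in the stream are those in $V$. If $|V|\le B$, they have the same distribution in the two cases, by Lemma~\ref{lem:dist}(c). Lemmas~\ref{lem:runs} and~\ref{lem:hybrid} therefore bound the total variation distance between the outputs on \textsc{Yes} and \textsc{No} by
\[
2\delta+2d\sqrt{s/\Lambda}.
\]

Consider the event that the output value exceeds $B/(1-2\delta)$. Suppose that the algorithm has ratio $1-1/e+\eps$. Its value never exceeds $\OPT$, so by \eqref{eq:gap} the event has probability at least $\eps/2$ on every typical \textsc{Yes} instance. It has probability zero on typical \textsc{No} instances. For an estimator as in the theorem, the two probabilities are at least $2/3$ and at most $1/3$. In either case the distance is at least $\min\{\eps/2,1/3\}-2\delta$. For small $\delta$ this forces $s=\Omega_\eps(\Lambda)=\Omega_\eps(n)$. \qed

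\subsection{Shortlist algorithms}

An algorithm with unlimited memory knows all earlier planted columns, including those that it rejected. We therefore need a different stopping rule. Define the increasing function
\[
\phi(t)=\begin{cases}\dfrac1{3(1-t)}&0\le t\le1/2,\\[2mm] \dfrac43-\dfrac1{3t}&1/2\le t\le1.\end{cases}
\]
Regard it as a distribution function with an atom of mass $1/3$ at $0$. For every $t\in[0,1]$,
\begin{equation}\label{eq:twothirds}
\int_{[0,t]}\min\{t,1-s\}\,d\phi(s)+1-\phi(t)=\frac23 .
\end{equation}
Indeed, for $t\le1/2$ the left side is $1-(1-t)\phi(t)$. For $t>1/2$ it is $1-t\phi(t)+\int_{1-t}^t\phi(s)\,ds$, and the last integral is $\frac23(2t-1)$ because $\phi(s)+\phi(1-s)=4/3$.

Partition $[d]$ into consecutive \emph{levels} $E_0,\dots,E_{1/\delta}$ with $|E_0\cup\dots\cup E_l|=\phi(l\delta)d$. Here $d$ is large and makes all these numbers integers. Let $\kappa(S)=\phi(l\delta)d$ for the least $l$ such that $S$ contains at most an $l\delta$ fraction of each of $E_0,\dots,E_l$. This is a stopping rule. Put
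\[
\K=\big\{S:\ |S\cap E_l|\le(1-l\delta+3\delta)|E_l|\text{ for all }l\big\},\qquad B=(2/3+3\delta)d .
\]

Suppose that $\core(R)\in\K$ and $\kappa(R)=\phi(t)d$. In each level $E_l$ with $l\delta\le t$, the set $R$ contains at most a $\min\{t,1-l\delta\}+3\delta$ fraction of the items. The other levels hold $(1-\phi(t))d$ items in total. Since $\min\{t,1-s\}$ is nonincreasing in $s$, equation \eqref{eq:twothirds} gives $|R|\le B$. Hence $\OPT\ge d$ by Lemmas~\ref{lem:dist}(a) and~\ref{lem:value}(a).

\paragraph{Proof of Theorem~\ref{thm:short}.}
Now call a planted item $i$ \emph{hidden} if $i>\kappa(S)$, where $S$ is the set of \emph{all} planted items that arrive before it.

First, hidden items are unlikely to be shortlisted. Condition on an assignment to distinct blocks. By Lemma~\ref{lem:dist}(b), a hidden column is distributed as a decoy and is independent of all earlier planted columns. The stream through the end of its block is thus independent of its position in the block. So it is shortlisted with probability at most $\eta/\Lambda$. If $\eta\le\delta\Lambda/d$, then with probability at least $1-2\delta$ no hidden item is shortlisted.

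Second, the planted items that are not hidden usually form a member of $\K$. Generate their order from independent uniform times. For large $d$, the following holds with probability at least $1-\delta$, by the Glivenko--Cantelli theorem: for every $t$ and every level, the fraction of that level arriving by time $t$ is within $\delta$ of $t$. On this event, an item of $E_l$ that arrives by time $(l-2)\delta$ is preceded by at most an $(l-1)\delta$ fraction of every level, so it is hidden. At least an $(l-3)\delta$ fraction of $E_l$ arrives that early, which proves the claim.

With probability at least $1-4\delta$, therefore, the matrix is typical and the set $R$ of shortlisted planted items belongs to $\K$. Then $\core(R)\in\K$, so $\pi_\K(R)>0$. Lemma~\ref{lem:value}(b) gives
\[
\frac{\LP(A)}{\OPT}\le\frac{2/3+3\delta}{1-2\delta}.
\]
By averaging, the expected ratio on some typical instance is at most $2/3+O(\delta)$. For small $\delta$, a ratio of $2/3+\eps$ thus requires $\eta>\delta\Lambda/d=\Omega_\eps(n)$. \qed

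\appendix
\section{Appendix: using a value oracle}

In the submodular case we estimate scores by sampling. Draw $z$ uniformly from $[0,1]$, and let $R$ contain each item $j\ne i$ independently with probability $zx_j$. The variable
\[
\mathbf 1[z\ge\eps]\,e^{z-1}\big(f(R\cup\{i\})-f(R)\big)
\]
has mean $g_i(x)$ and lies in $[0,\OPT]$. At a valid scale, the average of $O(k^2\eps^{-2}\log(nT/\eps))$ samples has error at most $\theta/2$, except with probability $\eps/(n(T+1))$, by Hoeffding's inequality.

For each pricer, associate an independent random string with each pair $(i,l)$, where $i$ is an item and $0\le l\le T$. Use it to estimate the score of $i$ at the vector reached after $l$ steps, and define ``underpriced'' and ``overpriced'' by these estimates. Saved vectors retain their step counts. In a stream the strings are drawn when needed, and the estimates for stored items are cached until the next step.

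The vector after $l$ steps does not depend on the strings with index $l$. By a union bound, with probability at least $1-\eps$ all estimates are accurate to $\theta/2$, including those used only in the analysis. On this event each step gains at least $\gamma\theta/2$, so the pricer still makes fewer than $T$ steps. The proof of Lemma~\ref{lem:cert} applies with $3\theta/2$ in place of $\theta$, and gives an error of $7\eps Z$ in place of $6\eps Z$. The failure event adds at most $\eps\OPT$ to this error in expectation.

Proposition~\ref{prop:size} and Lemma~\ref{lem:delete} hold for every fixed choice of the strings, so they are unaffected. Finally, the values of all candidates can be estimated to within $\eps\OPT$, with probability at least $1-\eps$, from polynomially many samples, since $0\le f\le n\OPT$. The total additional loss is $O(\eps)\OPT$.

\end{document}
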